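# A short convergence proof of a self-adaptive prediction-correction method for constrained linear variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof that Liu's self-adaptive prediction-correction method converges globally for solvable constrained linear variational inequalities with a positive semi-definite matrix $H$. Once two blocks of the projection residual are exchanged and rescaled, the search direction and the step size are both described by a single positive semi-definite matrix and a diagonal scaling. One lemma and a standard Fejér argument then suffice. The proof covers Liu's hypothesis that the parameters satisfy $\inf_k\mu_k>\|H\|$. It needs only that the parameters, and one finite cluster point of them, exceed the largest eigenvalue of $(H+H^\top)/2$.

**Keywords.** Linear variational inequalities, Prediction-correction method, Projection and contraction method, Fejér monotonicity

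**AMS Subject Classification:** 90C25, 90C30

## 1 Introduction

Let $H\in R^{n\times n}$, $A\in R^{m\times n}$, $c\in R^n$, $b\in R^m$, and let $X\subseteq R^n$ and $Y\subseteq R^m$ be nonempty closed convex sets. Problem LVI$(H,c,W)$ asks for a point $w^*\in W$ with

$$(w-w^*)^\top Q(w^*)\ge 0,\quad \forall w\in W, \tag{1}$$

where

$$w=\begin{pmatrix}x\\y\\z\end{pmatrix},\quad Q(w)=\begin{pmatrix}Hx+c-A^\top y\\ z\\ Ax-z-b\end{pmatrix},\quad W=X\times Y\times R^m.$$

This form arises when the linear constraints of a variational inequality are given a multiplier $y$ and a slack variable $z$; see [1,2].

Building on the method of Han, Lo and Wang [3], Liu [1] introduced a prediction-correction method for (1). The main theorem of that paper [1, Theorem 2.1] states that the iterates converge to a solution when $H$ is positive semi-definite, (1) is solvable, and the self-adaptive parameters satisfy $\inf_k\mu_k>\|H\|$. The proof given there is the only one we know. It reaches a descent inequality through a chain of blockwise rearrangements. It then estimates the three blocks of the direction to bound the step size from below, and uses a quoted monotonicity lemma to compare projection residuals with different parameters.

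For monotone problems there is a well-known short route to such descent inequalities. In the projection and contraction methods of He [4], Solodov and Tseng [5] and Sun [6], one adds the projection inequality, the variational inequality and the monotonicity inequality. Convergence then follows by a Fejér argument, which also underlies the general half-space projection schemes of [7–10]. These results do not apply to (1) as it is written, because $Q$ is not monotone: for two points that differ only in $z$,

$$(w-w')^\top(Q(w)-Q(w'))=-\|z-z'\|^2 .$$

We show that the short route is nevertheless available. Let $g$ be the projection residual with its last two blocks exchanged and rescaled. Then Liu's direction $d$ and step size $\alpha$ are

$$d=(D-N)g,\qquad \alpha=\tau\,\frac{g^\top d}{\|d\|^2},$$

where $\tau$ is the relaxation factor, $D$ is diagonal, and $N$ is $\mathrm{diag}(H,0,0)$ plus a skew-symmetric matrix. This factorization is our contribution. The three-inequality argument and the closing Fejér argument are the standard ones credited above, and we write them out in full. The monotone-plus-skew viewpoint is that of Briceño-Arias and Combettes [11]. Up to signs and the order of the variables, the skew part of $N$ appears in Bùi and Combettes [9, Lemma 2.2].

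Section 2 states the algorithm and proves its convergence. Section 3 shows by an example that the strict lower bound on the parameters cannot be made non-strict. Section 4 concludes.

## 2 Algorithm and Convergence

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $P_K$ for the projection onto a nonempty closed convex set $K$. We use only two textbook facts [12, Chapters 3 and 4]: $P_K$ is nonexpansive, and

$$\bar u=P_K[u]\iff \bar u\in K\ \text{ and }\ (\bar u-u')^\top(u-\bar u)\ge0,\quad\forall u'\in K. \tag{2}$$

Let $W^*$ be the solution set of (1). For $w\in R^{n+2m}$ and $\mu>0$, define the predictor

$$\bar w=(\bar x,\bar y,\bar z)=P_W[w-Q(w)/\mu]. \tag{3}$$

By (2),

$$\bar w=w\iff w\in W^*. \tag{4}$$

Since $z$ is unconstrained, $\mu(z-\bar z)=Ax-z-b$. In particular, $Ax^*-z^*-b=0$ for every $w^*\in W^*$.

The direction and the numerator of the step size in [1, (13)–(14)] are

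$$d(w,\mu)=\begin{pmatrix}(\mu I-H)(x-\bar x)+A^\top(Ax-z-b)\\ \mu(y-\bar y)+(A\bar x-z-b)\\ (y-\bar y)-(Ax-z-b)\end{pmatrix} \tag{5}$$

and

$$\varphi(w,\mu)=(x-\bar x)^\top(\mu I-H)(x-\bar x)+\mu\|y-\bar y\|^2+\mu^2\|z-\bar z\|^2. \tag{6}$$

Both are continuous in $(w,\mu)$ for $\mu>0$, because $P_W$ is continuous.

**Algorithm 2.1** (Liu [1], with the parameter update left free).

**Step 0.** Take $w^0\in W$, $\mu_0>0$, $\tau\in(0,2)$ and $\varepsilon\ge0$. Put $k=0$.

**Step 1.** Stop if $\|w^k-P_W[w^k-Q(w^k)]\|\le\varepsilon$.

**Step 2.** (prediction) Compute $\bar w^k$ from (3) with $(w,\mu)=(w^k,\mu_k)$.

**Step 3.** (correction) With $d_k=d(w^k,\mu_k)$ and $\varphi_k=\varphi(w^k,\mu_k)$, put

$$\alpha_k=\tau\varphi_k/\|d_k\|^2,\qquad w^{k+1}=P_W[w^k-\alpha_kd_k].$$

**Step 4.** Select $\mu_{k+1}>0$, increase $k$ by one and return to Step 1.

Let $\lambda=\max_{\|x\|=1}x^\top Hx$, the largest eigenvalue of $(H+H^\top)/2$.

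**Assumptions:**

A. $X$ and $Y$ are nonempty, closed and convex.

B. $x^\top Hx\ge0$ for all $x\in R^n$. Symmetry of $H$ is not required.

C. $W^*\neq\emptyset$.

D. Every $\mu_k$ exceeds $\lambda$, and if the algorithm does not stop, $\{\mu_k\}$ has a cluster point in $(\lambda,\infty)$.

**Remark 2.1.** The hypotheses of [1] imply Assumption D. There, a residual test selects $\mu_{k+1}$ from $\mu_k/(1+\gamma_k)$, $\mu_k$ and $(1+\gamma_k)\mu_k$, where $\gamma_k\ge0$ and $\sum_k\gamma_k<\infty$. (The last value is misprinted in [1] as $(1+\gamma_k)\tau_k$.) Moreover, [1, Remark 2.1] assumes $\inf_k\mu_k>\|H\|$. Hence

$$\lambda\le\|H\|<\inf_k\mu_k\le\sup_k\mu_k\le\mu_0\exp\Big(\sum_k\gamma_k\Big)<\infty .$$

Theorem 2.1 below therefore contains [1, Theorem 2.1].

Our only lemma is the descent inequality [1, (16)], which we prove by the factorization described in the introduction.

**Lemma 2.1.** Under Assumptions A and B, for all $w\in R^{n+2m}$, $\mu>0$ and $w^*\in W^*$,

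$$(w-w^*)^\top d(w,\mu)\ge\varphi(w,\mu). \tag{7}$$

**Proof.** Put $v=w-w^*$, $r=Ax-z-b=\mu(z-\bar z)$, and

$$g=\begin{pmatrix}x-\bar x\\ r\\ \mu(y-\bar y)\end{pmatrix},\quad D=\begin{pmatrix}\mu I&0&0\\0&I&0\\0&0&\mu^{-1}I\end{pmatrix},\quad N=\begin{pmatrix}H&-A^\top&0\\A&0&-I\\0&I&0\end{pmatrix}.$$

Since $A\bar x-z-b=r-A(x-\bar x)$, definition (5) reads $d=(D-N)g$. Since $N-\mathrm{diag}(H,0,0)$ is skew-symmetric, $N$ is positive semi-definite and (6) reads $\varphi=g^\top d$. Therefore

$$v^\top d-\varphi=(v-g)^\top\big[N(v-g)+(Dg-Nv)\big]\ge(v-g)^\top(Dg-Nv).$$

Using $Ax^*-z^*=b$, we have

$$Dg-Nv=\begin{pmatrix}t\\0\\y^*-\bar y\end{pmatrix},\quad\text{where } t=\mu(x-\bar x)-H(x-x^*)+A^\top(y-y^*).$$

Hence

$$\begin{aligned}(v-g)^\top(Dg-Nv)&=(\bar x-x^*)^\top t+(\bar y-y^*)^\top[\mu(y-\bar y)-z+z^*]\\&=(\bar w-w^*)^\top[\mu(w-\bar w)-Q(w)]+(\bar w-w^*)^\top Q(w^*),\end{aligned}$$

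because the third blocks of $\mu(w-\bar w)-Q(w)$ and of $Q(w^*)$ are zero. In the last line, the first term is nonnegative by (2) and (3), and the second by (1). Q.E.D.

**Theorem 2.1.** Under Assumptions A–D, Algorithm 2.1 is well defined for every $w^0\in W$, and any infinite sequence $\{w^k\}$ that it generates converges to a solution of LVI$(H,c,W)$.

**Proof.** For $\mu>\lambda\ge 0$, expression (6) is a positive definite quadratic form in $w-\bar w$. By (4),

$$\varphi(w,\mu)>0\quad\text{whenever }\mu>\lambda\text{ and }w\notin W^*. \tag{8}$$

If Step 3 is reached, then $w^k\notin W^*$ by (4). So $\varphi_k>0$, and (7) gives $d_k\ne0$. Thus $\alpha_k$ is defined and positive.

For every $w^*\in W^*$, nonexpansiveness of $P_W$ and (7) give

$$\begin{aligned}\|w^{k+1}-w^*\|^2&\le\|w^k-w^*\|^2-2\alpha_k\varphi_k+\alpha_k^2\|d_k\|^2\\&=\|w^k-w^*\|^2-\tau(2-\tau)\big(\varphi_k/\|d_k\|\big)^2.\end{aligned} \tag{9}$$

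Hence an infinite sequence $\{w^k\}$ is bounded, and $\varphi_k/\|d_k\|\to0$. By Assumption D, some subsequence $(w^{k_j},\mu_{k_j})$ tends to a point $(\hat w,\hat\mu)$ with $\hat\mu>\lambda$. By continuity,

$$\varphi(\hat w,\hat\mu)=\lim_{j\to\infty}\frac{\varphi_{k_j}}{\|d_{k_j}\|}\,\|d_{k_j}\|=0\cdot\|d(\hat w,\hat\mu)\|=0,$$

so $\hat w\in W^*$ by (8). Taking $w^*=\hat w$ in (9) shows that $\|w^k-\hat w\|$ is nonincreasing. It tends to zero along a subsequence, and therefore $w^k\to\hat w$. Q.E.D.

**Remark 2.2.** If $\varepsilon=0$, the algorithm stops only at an exact solution. If $\varepsilon>0$ and Assumptions A–D hold, it stops after finitely many iterations. Indeed, the quantity tested in Step 1 is continuous and vanishes on $W^*$, so it would tend to zero along an infinite run.

## 3 An Example

The following exact calculation shows that Assumption D cannot be extended to allow $\mu_k\equiv\lambda$.

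**Example 1.** Let $X=R^2$, $Y=\{0\}\subset R$, $A=0$, $b=0$, $c=0$, $\varepsilon=0$, and

$$H=\begin{pmatrix}1&2\\0&1\end{pmatrix},$$

which is the two-dimensional case of the test matrix in [1, Example 1]. Here $x^\top Hx=(x_1+x_2)^2$, so $\lambda=2$, while $\|H\|=1+\sqrt2$. The only solution is $w^*=0$. Theorem 2.1 applies to every constant parameter $\mu>2$, whereas [1] requires $\mu>1+\sqrt2$.

Now take $\mu_k\equiv2$ and $w^0=(-2,2,0,0)^\top$. Then

$$x^0-\bar x^0=(1,1)^\top,\qquad d_0=(-1,1,0,0)^\top,\qquad\varphi_0=0 .$$

Thus $\alpha_0=0$, and every iterate equals $w^0$, which is not a solution.

## 4 Conclusions

Exchanging two blocks of the residual puts Liu's correction step in the classical projection and contraction form. Under Assumptions A–D, which cover the setting of [1], global convergence then follows from one lemma and one subsequence argument. The factorization $d=(D-N)g$ replaces the rearrangements in [1, (17)–(22)], and the two lines of (9) replace [1, Lemma 2.4]. The residual comparison [1, Lemma 2.2] and the step-size bound [1, Lemma 2.5] are not needed, nor is the theory of maximally monotone operators on which the general convergence theorems of [8,9] rest.
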